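# Minimizing branching programs and contact networks is Σ₂ᵖ-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a representation of a Boolean function and a number $s$, the minimization problem asks whether there is an equivalent representation of the same kind of size at most $s$. We prove four results.

**(a)** Minimization of branching programs, deterministic or nondeterministic, is $\Sigma_2^p$-complete under many-one reductions. The minimum size is $\Sigma_2^p$-hard to approximate within a factor $c\log^2 N$, where $N$ is the size of the given program and $c>0$ is a constant. **(b)** The same holds for planar circuits in which a variable may label several inputs, and for formulas over the full binary basis. **(c)** Minimization of contact networks, and of span programs over $GF(2)$, is $\Sigma_2^p$-complete, and the minimum size is $\Sigma_2^p$-hard to approximate within $5/4-\epsilon$ for every $\epsilon>0$. **(d)** In each of these classes, explicit functions need certificates with $2^{s^{\Omega(1)}}$ assignments to prove that their size exceeds $s$, although it exceeds $s$ by the respective factor. This gives an unconditional query lower bound for exact learning with hypotheses restricted to that size.

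*Key words:* Branching Programs, Contact Networks, Minimization, Polynomial Hierarchy, Certificates, Exact Learning.

## 1 Introduction

The problem of finding a smallest equivalent representation of a Boolean function was a motivation for defining the polynomial hierarchy [1]. For the usual representations it lies in $\Sigma_2^p$. Umans proved it $\Sigma_2^p$-complete for DNF formulas [2], and hard to approximate as well [3]. For De Morgan formulas, Buchfuhrer and Umans proved completeness under Turing reductions [4], and Jaakkola recently proved it under many-one reductions [5].

Hellerstein and Raghavan [6, Section 1.7] relate this problem to exact learning. Following an observation of Bshouty, they note that $\Sigma_2^p$-hardness of minimization rules out short certificates of large size, unless the hierarchy collapses. They then turn Umans's reduction into an unconditional certificate lower bound for DNF. We travel in the other direction. We carry the mechanism of their lower bound to much stronger representations, and there we turn it into $\Sigma_2^p$-hardness.

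### 1.1 Branching programs

Branching programs are the standard nonuniform model of space-bounded computation. Minimization is NP-complete for ordered read-once programs, whose equivalence can be tested efficiently [7]. For general programs, hardness under the Exponential Time Hypothesis is known when the input is a partial truth table [8], a version of the problem that lies in NP.

When the input is itself a general branching program, the problem is coNP-hard, because it includes recognizing the constant functions. This leaves open whether an oracle for satisfiability suffices to solve it. We know of no earlier $\Sigma_2^p$-hardness result for this model.

We show that the problem is $\Sigma_2^p$-complete, and that it stays $\Sigma_2^p$-hard with a multiplicative gap of $\Omega(\log^2N)$. Thus, unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$, no polynomial-time algorithm with a satisfiability oracle approximates the minimum size within a constant factor, or even within $o(\log^2N)$. We place no restriction on the width, the variable order, or the number of times a variable is read.

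### 1.2 Narrow representation classes

The proof uses only two properties of branching programs. They express certain simple formulas in linear size, and they can be evaluated in a single sweep with little memory. We call a class with these two properties *narrow* (Section 2.3). The memory may be as large as $L^{1-\delta}$ for a representation of size $L$, so planar circuits are narrow too. One reduction gives the $\Omega(\log^2N)$ gap for all narrow classes.

Our theorems do not cover unrestricted circuits, and we do not claim that the factor $\log^2N$ is optimal.

### 1.3 Contact networks and span programs

Designing a two-terminal network with the fewest contacts is the synthesis problem studied by Shannon [9]. A contact network is undirected, so the sweep argument does not apply to it. A separate linear-algebraic argument gives $\Sigma_2^p$-completeness and a constant gap, both for contact networks and for span programs over $GF(2)$. Figure 1 collects the results.

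| Representation | Exact minimization | $\Sigma_2^p$-hard factor |
|---|---|---|
| Branching programs, deterministic or nondeterministic | $\Sigma_2^p$-complete | $\Omega(\log^2N)$ |
| Planar circuits; formulas over the full binary basis | $\Sigma_2^p$-complete | $\Omega(\log^2N)$ |
| Contact networks; span programs over $GF(2)$ | $\Sigma_2^p$-complete | $5/4-\epsilon$ |

Fig. 1. Minimization results proved in this paper

### 1.4 Certificates and exact learning

Certificates of large size characterize the number of membership and proper equivalence queries needed for exact learning [10,11]. Applied to a false sentence, each of our reductions produces an explicit function that has large size but no short certificate of that fact. This gives assumption-free analogues, for all the classes in Figure 1, of the non-learnability theorems for DNF in [6].

### 1.5 Techniques and their sources

The lower bound in [6, Lemmas 22–24] rests on a fact about hitting sets. A small random set almost surely meets any one large set, but no small set meets all large sets.

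We use this fact to control the cost of reading a bit. The bit is stored as the common value of the variables in a large set $S$, and $S$ is named by the input. If one small set meets every permitted $S$, the bit can be read cheaply and therefore often. Otherwise we choose $S$ after seeing the program, so that the bit is invisible in prescribed parts of it. A program that is too small then yields an impossibly efficient multiparty protocol.

Several ingredients come from earlier work:

- Gaps for succinct covering problems are due to Umans [3]. Mossel and Umans [12] used list decoding for a related purpose. We prove the variant we need.
- Weighting a variable by replacing it with a conjunction is from [4]. The use of heavy variables that can occur only once appears in [4,5].
- Cutting a program into intervals to obtain a protocol goes back to Alon and Maass [13] and to Babai, Nisan, and Szegedy [14]. The factor $\log^2N$ comes from the method of [14]. Our second-moment version follows Beame and Vee [15].

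### 1.6 Organization of the paper

Section 2 contains definitions and the known results we use. Section 3 builds the hitting set instance and the gadget that stores a bit. Section 4 treats narrow classes, Section 5 treats contact networks and span programs, and Section 6 treats certificates.

## 2 Preliminaries

We write $[n]=\{1,\ldots,n\}$. Logarithms are to base 2.

### 2.1 Representations

A *De Morgan formula* is built from literals with AND and OR. Its size is the number of occurrences of literals. A *parity formula* is an expression $A\wedge(T_1\oplus\cdots\oplus T_r)$ in which $A,T_1,\ldots,T_r$ are De Morgan formulas. Its size is the sum of their sizes.

To give a variable *weight* $W$ in a formula is to replace it everywhere by the conjunction of $W$ new variables, called its *copies*. Each occurrence of the variable, negated or not, then contributes $W$ to the size.

A *branching program* is a directed acyclic graph with a start node and two sinks, labeled 0 and 1. Every other node is labeled by a variable and has one outgoing edge for each value of that variable. A *nondeterministic* branching program may also have unlabeled nodes, whose outgoing edges can always be followed. An assignment is accepted if it allows a path from the start node to the sink 1. The size is the number of non-sink nodes.

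A *planar circuit* is a circuit of arbitrary gates of fan-in at most 2 whose underlying graph is planar. A variable may label any number of input nodes. The size is the number of nodes, inputs included. If every node has fan-out at most 1, the circuit is a *formula over the full binary basis*.

A *contact network* is an undirected multigraph with two terminals and with edges labeled by literals. It accepts when the edges with true labels connect the terminals. Its size is the number of edges.

A *span program* over $GF(2)$ [16] consists of a target vector and a list of vectors labeled by literals. It accepts when the target is a sum of vectors with true labels. Its size is the length of the list.

A De Morgan formula gives a series-parallel contact network of the same size. A contact network gives a span program of the same size: take one coordinate for each vertex, represent an edge by the sum of the unit vectors of its endpoints, and let the target be the sum of the unit vectors of the terminals.

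### 2.2 Minimization, certificates, and learning

For a class $\mathcal R$ of representations, $|f|_{\mathcal R}$ is the least size of a representation of $f$ in $\mathcal R$.

A *sentence* is an expression $\psi=\exists a\,\forall b\,\varphi(a,b)$, where $\varphi$ is a Boolean formula. Deciding whether a sentence is true is $\Sigma_2^p$-complete [17]. Minimization for $\mathcal R$ is *$\Sigma_2^p$-hard to approximate within $\rho(N)$* if a polynomial-time algorithm maps each sentence $\psi$ to a number $s$ and a representation in $\mathcal R$, of some size $N$, of a function $f$ such that

- $|f|_{\mathcal R}\le s$ if $\psi$ is true, and
- $|f|_{\mathcal R}>\rho(N)\,s$ if $\psi$ is false.

For every class in Section 2.1, exact minimization is in $\Sigma_2^p$. One guesses the smaller representation and compares it with the given one on all assignments.

A *certificate that* $|f|_{\mathcal R}>s$ is a set of assignments on which no representation of size at most $s$ agrees with $f$.

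In exact learning, a *membership query* asks for the value of an unknown target on an assignment. An *equivalence query* proposes a hypothesis, and is answered by "yes" or by an assignment on which the hypothesis is wrong. The learner must output a hypothesis equivalent to the target.

### 2.3 Sequential programs and narrow classes

A *sequential program* of length $L$ and memory $w$ has at most $2^w$ states, some of which are initial and some accepting, and a sequence of $L$ steps. Each step reads one fixed variable and specifies, for each value of that variable, a set of permitted transitions between states. An assignment is accepted if some sequence of permitted transitions leads from an initial state to an accepting one. This is an oblivious nondeterministic branching program in which only the length is charged.

A class $\mathcal R$ is *narrow* if there are an integer $C\ge1$ and a constant $0<\delta<1$ with the following properties.

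1. A parity formula of size $\ell$ can be converted in polynomial time to an equivalent member of $\mathcal R$ of size at most $C\ell$.
2. For $L\geq 1$, every member of $\mathcal R$ of size at most $L$ has an equivalent sequential program of length at most $CL$ and memory at most $CL^{1-\delta}$.

**Proposition 1** *Branching programs, nondeterministic branching programs, planar circuits, and formulas over the full binary basis are narrow classes.*

PROOF. A De Morgan formula of size $\ell$ has a branching program of size $\ell$. For an AND or an OR, redirect the appropriate sink of one subprogram to the start of the other. To compute $T_1\oplus\cdots\oplus T_r$, use two copies of the program for each $T_j$, one for each value of the parity so far. A parity formula is also, after absorbing negations into gates, a formula over the full binary basis with fewer than $2\ell$ nodes. This proves (1) for all four classes.

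For (2), consider first a nondeterministic branching program. List its labeled nodes in topological order, and make one step for each. The state is the next labeled node or sink on the computation path. A step advances the state if it equals the node of that step, and otherwise leaves it unchanged. The initial states are those reachable from the start node before any variable is read, and the sink 1 is accepting. The memory is at most $\log(L+2)$.

Now consider a planar circuit. Order its nodes recursively using the planar separator theorem [18], listing first the separator, then one side, and then the other. Call a listed node *active* if it has an unlisted neighbor. At any time, the active nodes lie in the separators along one branch of the recursion, so there are $O(\sqrt L)$ of them.

Make one step for each node. The step guesses the value of the node and of its incoming wires. It checks the gate, or the variable labeling the node, and it checks every wire joining the node to an earlier one. At the output node it also checks that the value is 1. The state holds the at most three guessed bits of each active node, so the memory is $O(\sqrt L)$. Formulas are a special case. □

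### 2.4 Three known results

The first result is the list decoding algorithm of Guruswami and Sudan.

**Proposition 2** [19] *Given $M$ distinct points of $GF(q)^2$ and positive integers $h,H$ with $H^2>hM$, one can list, in time polynomial in $M$, $h$ and $q$, all polynomials of degree at most $h$ whose graphs contain at least $H$ of the points.*

The second follows by applying the expander mixing lemma to a power of the 8-regular Margulis–Gabber–Galil graph.

**Proposition 3** [20] *For each $0<\eta\le1/2$ there is a power of two $D\le(1/\eta)^{O(1)}$ with the following property. For every perfect square $r$ one can construct, in time polynomial in $r$ and $D$, maps $\nu_1,\ldots,\nu_D:[r]\to[r]$ such that, whenever $B\subseteq[r]$ and $|B|\ge\eta r$, fewer than $\eta r$ indices $j$ have $\nu_d(j)\notin B$ for all $d$.*

The third concerns the generalized inner product of an $m\times p$ Boolean matrix $z$,
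$$\mathrm{GIP}_{m,p}(z)=\bigoplus_{j=1}^m\ \bigwedge_{g=1}^p z_{j,g}.$$
A *cylinder intersection* is a set $Z_1\cap\cdots\cap Z_p$ of matrices, where membership in $Z_g$ does not depend on column $g$. We need the following consequence of the discrepancy bound of Babai, Nisan, and Szegedy.

**Proposition 4** [14] *A cylinder intersection on which $\mathrm{GIP}_{m,p}$ is constant contains at most an $\exp(-m/4^p)$ fraction of all matrices.*

## 3 Hitting sets and stored bits

### 3.1 A hitting set problem with a large gap

Let $\Lambda(u,y)$ be a CNF formula, where $u=(u_1,\ldots,u_n)$. Write $S(u)=\{v:u_v=1\}$. A set $S\subseteq[n]$ is *legal* if $\Lambda$ has a satisfying assignment with $S(u)=S$.

**Lemma 5** *Given a sentence $\psi$, a power of two $Q\ge2$, and an integer $\Gamma\ge2$, one can compute, in time polynomial in $|\psi|$, $Q$ and $\Gamma$, a number $n$ and a CNF formula $\Lambda(u,y)$ such that the following hold.*

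1. *The number $k=n/Q$ is an integer, $k\ge|\psi|\Gamma^2$, and every legal set has at least $n/\Gamma$ elements.*
2. *If $\psi$ is true, some set of $k$ elements meets every legal set.*
3. *If $\psi$ is false, every set of at least $n/\Gamma$ elements is legal.*

PROOF. Let $h=|\psi|$, let $q$ be the least power of two greater than $4hQ\Gamma^2$, and let $\mathbb F=GF(q)$. Fix a $GF(2)$-linear map $\pi$ from $\mathbb F$ onto $E=GF(2)^{\log Q}$. Identify $[n]$ with $\mathbb F\times\mathbb F\times E$, so that $n=q^2Q$ and $k=q^2$.

For an assignment $a$ to the existential variables, let $P_a$ be the polynomial over $\mathbb F$ whose coefficients are the bits of $a$. Its degree is less than $h$. Put
$$I_a=\{(\alpha,\kappa,\pi(\kappa P_a(\alpha))):\alpha,\kappa\in\mathbb F\}.$$
Then $|I_a|=k$.

We claim that, given $S$ with $|S|\ge n/\Gamma$, we can list in polynomial time all $a$ with $I_a\cap S=\emptyset$.

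Let $S_\alpha=\{(\kappa,\sigma):(\alpha,\kappa,\sigma)\in S\}$, and call $\alpha$ *heavy* if $|S_\alpha|\ge qQ/(2\Gamma)$. By averaging, the number $H$ of heavy elements is at least $q/(2\Gamma)$. For heavy $\alpha$, let
$$Y_\alpha=\{\theta\in\mathbb F:(\kappa,\pi(\kappa\theta))\notin S_\alpha\text{ for all }\kappa\}.$$
Suppose $Y_\alpha$ is nonempty, and choose $\kappa\in\mathbb F$ and $\theta\in Y_\alpha$ uniformly. For distinct $\theta,\theta'$, the equality $\pi(\kappa\theta)=\pi(\kappa\theta')$ holds for exactly a $1/Q$ fraction of all $\kappa$. So the pair $(\kappa,\pi(\kappa\theta))$ has collision probability at most $q^{-1}(1/|Y_\alpha|+1/Q)$. Its support therefore has size at least
$$\frac{qQ}{1+Q/|Y_\alpha|}\ \ge\ qQ\left(1-\frac{Q}{|Y_\alpha|}\right).$$
The support is disjoint from $S_\alpha$, and hence $|Y_\alpha|\le2Q\Gamma$.

There are thus $M\le2Q\Gamma H$ points $(\alpha,\theta)$ with $\alpha$ heavy and $\theta\in Y_\alpha$, and we can find them by exhaustive search. If $I_a\cap S=\emptyset$, the graph of $P_a$ contains $H$ of them. Since $H>2hQ\Gamma$, we have $H^2>hM$. Proposition 2 gives a list of candidates, and testing each of them proves the claim.

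Now consider this property of $S$: it has at least $n/\Gamma$ elements, and for every $a$ with $I_a\cap S=\emptyset$ there is a $b$ that falsifies $\varphi(a,b)$. By the claim, the property can be verified in polynomial time from one $b$ for each listed $a$. The Cook–Levin construction gives a CNF formula $\Lambda$ whose legal sets are exactly the sets with this property.

Statements (1) and (3) are immediate. For (2), if $\varphi(a,b)$ holds for all $b$, then no legal set is disjoint from $I_a$. □

### 3.2 Storing a bit

Let $\lambda$ be the size of $\Lambda$, and let $x=(x_1,\ldots,x_n)$ be new variables. For nonempty $I\subseteq[n]$, define
$$\mathrm{Check}(u,y,x)=\Lambda(u,y)\wedge\Big(\bigwedge_{v=1}^n(\overline{u_v}\vee x_v)\ \vee\ \bigwedge_{v=1}^n(\overline{u_v}\vee\overline{x_v})\Big),$$
$$\mathrm{Read}_I(u,x)=\bigvee_{v\in I}(u_v\wedge x_v).$$
When Check is satisfied, $S(u)$ is legal and the variables $x_v$ with $v\in S(u)$ have a common value. We call this value the *stored bit*. The next proposition is immediate from the definitions.

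**Proposition 6** *If Check is satisfied and $I$ meets $S(u)$, then $\mathrm{Read}_I$ and $\mathrm{Read}_{[n]}$ both equal the stored bit. If each $x_v$ is given weight $W$, then Check has size $\lambda+2n+2nW$, and $\mathrm{Read}_I$ has size $|I|(1+W)$.*

## 4 Minimization in narrow classes

### 4.1 The construction

Fix $0<\delta<1$ and a sentence $\psi$. Let $t$ be the least power of two that exceeds both $|\psi|$ and a sufficiently large constant, and put $p=\log t$.

Take $D$ from Proposition 3 with $\eta=t^{-2}$. Apply Lemma 5 with $Q=tD$ and $\Gamma=8t$, and put $W=\lambda$. There is an absolute constant $c_0\ge1$ with $8nW\le t^{c_0}$. Fix an even integer $c_1\ge(c_0+7)/\delta$, and put
$$r=t^{c_1},\qquad s=8rnW.$$
Then $c_1\geq 8$, and
$$s^{1-\delta}\le t^{\,c_1+c_0-\delta c_1}\le r/t^7.\tag{1}$$

Take $r$ disjoint sets of variables $(u^i,y^i,x^i)$, $i\in[r]$, which we call *blocks*. Write $\mathrm{Check}^i$ and $\mathrm{Read}^i_I$ for the formulas of Section 3.2 on block $i$. Let $\nu_1,\ldots,\nu_D$ be the maps of Proposition 3 on $[r]$. Introduce *selector* variables $e_{j,g,d}$ for $j\in[r]$, $g\in[p]$ and $d\in[D]$. Define
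$$F_I=\bigwedge_{i=1}^r\mathrm{Check}^i\ \wedge\ \bigoplus_{j=1}^r\ \bigwedge_{g=1}^p\ \bigvee_{d=1}^D\Big(e_{j,g,d}\wedge\mathrm{Read}_I^{\nu_d(j)}\Big),$$
where every variable $x^i_v$ is given weight $W$.

Let $F=F_{[n]}$. This is a parity formula, and it can be constructed in time $t^{O(1)}$.

**Lemma 7** *If $|I|\le k$, then $F_I$ has size at most $s$. If $\psi$ is true, then $F$ is equivalent to $F_I$ for some such $I$.*

PROOF. The Check formulas have total size $r(\lambda+2n+2nW)\le5rnW$. The rest of $F_I$ has size at most
$$rpD\,(1+k(1+W))\le rQ\cdot3kW=3rnW.$$

If $\psi$ is true, take $I$ from Lemma 5(2). When some $\mathrm{Check}^i$ fails, both $F$ and $F_I$ are 0. Otherwise they agree by Proposition 6. □

### 4.2 The lower bound

The next lemma finds large sets of variables that are hidden from prescribed parts of a program. Put $K=p^2/4$.

**Lemma 8** *Let $X$ be a set of $rn$ variables, and consider a sequential program in which at most $Krn$ steps read a variable of $X$. The steps can be cut into $t^2$ intervals, and the intervals colored with colors from $[p]$, so that for each color $g$, at least $rn/(4t)$ variables of $X$ are read in no interval of color $g$.*

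PROOF. Cut the steps into $t^2$ intervals, possibly empty, each containing at most $Krn/t^2$ steps that read a variable of $X$. Let $X'$ consist of the variables of $X$ that are read at most $2K$ times. Then $|X'|\ge rn/2$.

Color the intervals uniformly and independently. Fix $g$, and let $Z$ be the number of variables of $X'$ read in no interval of color $g$. Each variable of $X'$ is counted with probability at least
$$(1-1/p)^{2K}\ge4^{-2K/p}=1/t.$$
Hence $\mu=\mathbf E[Z]\ge rn/(2t)$.

The indicators of two variables are independent unless some interval reads both. A variable of $X'$ shares an interval with at most $\Delta=2K\cdot Krn/t^2$ variables of $X'$, itself included. So $\mathrm{Var}[Z]\le\Delta\mu$, and Chebyshev's inequality gives
$$\Pr[Z<\mu/2]\le\frac{4\Delta}{\mu}\le\frac{16K^2}{t}=\frac{p^4}{t}.$$
Since $p^5<t$, some coloring works for all $p$ colors at once. □

**Lemma 9** *If $\psi$ is false, every sequential program for $F$ with memory at most $s^{1-\delta}$ has length greater than $p^2s/32$.*

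PROOF. Consider a sequential program for $F$ of length at most $p^2s/32=KrnW$ and memory $w$. We will show that $w>r/t^7$. By (1), this proves the lemma.

*Removing the weights.* For each $x^i_v$, keep the copy that is read least often, call it $x^i_v$ again, and set the other copies to 1. Let $X$ be the set of the $rn$ kept copies. At most $Krn$ steps read a variable of $X$.

Apply Lemma 8, and let $X_g$ be the set of variables of $X$ that are read in no interval of color $g$.

*Choosing blocks.* Let $B_g$ be the set of blocks that have at least $n/(8t)$ variables in $X_g$. We have
$$\frac{rn}{4t}\le|X_g|\le|B_g|\,n+\frac{rn}{8t},$$
so $|B_g|\ge r/(8t)$. Put $m=r/t^2$. Because $2mp\le r/(8t)$, we can choose pairwise disjoint sets $B'_g\subseteq B_g$ of size $2m$.

We now choose $m$ distinct indices $j\in[r]$, one at a time. For each chosen $j$ and each color $g$, we choose a block
$$i(j,g)\in B'_g\cap\{\nu_1(j),\ldots,\nu_D(j)\},$$
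never using a block twice. Suppose fewer than $m$ indices have been chosen so far. Each $B'_g$ then has at least $m=\eta r$ unused blocks. By Proposition 3, fewer than $m$ indices have no suitable block of color $g$. Counting all colors and the indices already chosen, fewer than $(p+1)m<r$ indices are excluded. So the process can continue.

*Embedding the generalized inner product.* Introduce a matrix of variables $z_{j,g}$, with rows indexed by the $m$ chosen indices. Make the following substitution.

- In a block $i=i(j,g)$, let $S=\{v:x^i_v\in X_g\}$. This set has at least $n/\Gamma$ elements, so it is legal by Lemma 5(3). Fix $u^i,y^i$ so that $\Lambda$ is satisfied and $S(u^i)=S$. Put $x^i_v=z_{j,g}$ for $v\in S$, and $x^i_v=0$ for $v\notin S$.
- In every other block, fix $u^i,y^i$ so that $\Lambda$ is satisfied and $S(u^i)=[n]$, and set all $x^i_v$ to 0.
- For each chosen $j$ and each $g$, set $e_{j,g,d}=1$ for one $d$ with $\nu_d(j)=i(j,g)$. Set all other selectors to 0.

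Every $\mathrm{Check}^i$ is now identically true, and block $i(j,g)$ stores $z_{j,g}$. The summand of $F$ with index $j$ is $\bigwedge_g z_{j,g}$ if $j$ was chosen, and 0 otherwise. So the program computes $\mathrm{GIP}_{m,p}(z)$.

Column $g$ of $z$ was substituted only for variables of $X_g$. Hence no interval of color $g$ reads column $g$.

*Counting.* Fix a state at each of the $t^2+1$ interval boundaries, with the first state initial and the last accepting. Consider the matrices $z$ that have a run through these states. Each interval imposes one condition on $z$, and the condition imposed by an interval of color $g$ does not depend on column $g$. So these matrices form a cylinder intersection, on which $\mathrm{GIP}_{m,p}$ equals 1.

There are at most $2^{w(t^2+1)}$ such sets, and they cover all matrices with $\mathrm{GIP}_{m,p}(z)=1$. Since $m\ge t=2^p$, the fraction of matrices with value 1 is
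$$\tfrac12\big(1-(1-2^{1-p})^m\big)\ge\tfrac14.$$
We have $m/4^p=r/t^4$, so Proposition 4 gives
$$2^{w(t^2+1)}\ge\tfrac14\exp(r/t^4).$$
Thus $w(t^2+1)\ge r/t^4-2$. As $r\ge t^8$ and $t$ is large, $w>r/t^7$. □

### 4.3 Hardness of minimization

**Theorem 10** *For every narrow class $\mathcal R$ there is a constant $c>0$ such that minimization for $\mathcal R$ is $\Sigma_2^p$-hard to approximate within $\max\{1,c\log^2N\}$.*

PROOF. Let $C$ and $\delta$ be the constants of $\mathcal R$. Carry out the construction of Section 4.1 with $\delta/2$ in place of $\delta$. Convert $F$ to a member of $\mathcal R$, and output it with the bound $Cs$.

If $\psi$ is true, then $|F|_{\mathcal R}\le Cs$ by Lemma 7.

Suppose $\psi$ is false and $|F|_{\mathcal R}\le p^2s/(32C)$. Then $F$ has a sequential program of length at most $p^2s/32$ and memory at most $C(p^2s)^{1-\delta}$. Since $s\ge t=2^p$ and $t$ is large, this memory is at most $s^{1-\delta/2}$. That contradicts Lemma 9. Hence
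$$|F|_{\mathcal R}>\frac{p^2}{32C^2}\cdot Cs.$$
The factor $p^2/(32C^2)$ exceeds 1 for large $t$. It is $\Omega(\log^2N)$ because the output has size $N\le t^{O(1)}$. □

Proposition 1 and Theorem 10 give our main result.

**Corollary 1** *Minimization is $\Sigma_2^p$-complete under polynomial-time many-one reductions for branching programs, nondeterministic branching programs, planar circuits, and formulas over the full binary basis. In each case it is $\Sigma_2^p$-hard to approximate within $c\log^2N$, for some constant $c>0$.*

## 5 Minimization of contact networks and span programs

Here a single stored bit is enough. Fix a power of two $\Gamma\ge2$, and apply Lemma 5 with $Q=\Gamma$. With two new variables $z_1,z_2$, define
$$G_I=\mathrm{Check}(u,y,x)\wedge\big(z_1\vee(z_2\wedge\mathrm{Read}_I(u,x))\big).$$
Give each $x_v$ weight $W=\lambda+3n$, and give $z_1$ and $z_2$ weight $nW$. Let $G=G_{[n]}$.

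If $|I|\le k$, then $G_I$ is a De Morgan formula of size at most
$$\lambda+2n+4nW+k(1+W)\le(4+2/\Gamma)\,nW.\tag{2}$$
If $\psi$ is true, then $G$ is equivalent to such a $G_I$, by Lemma 5(2) and Proposition 6.

We use two elementary facts about span programs. First, a variable can be fixed by deleting the vectors whose labels become false and passing to the quotient by the span of those whose labels become true. This does not change how many vectors the other literals label. Second, if making a literal true can change the output from 0 to 1, then that literal labels a vector.

**Lemma 11** *If $\psi$ is false, every span program over $GF(2)$ for $G$ has size at least $(5-1/\Gamma)\,nW$.*

PROOF. Consider a program of size $L$. For each weighted variable, keep the copy that labels the fewest vectors, counting both polarities, and set the other copies to 1. This gives a program for the unweighted formula. If $o(\cdot)$ denotes the number of vectors labeled by a variable or its negation, then
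$$L\ge W\sum_{v=1}^n o(x_v)+nW\big(o(z_1)+o(z_2)\big).$$

The set $[n]$ is legal. When $\Lambda$ is satisfied with $S(u)=[n]$, and $z_1=1$, the function says that all $x_v$ are equal. So both $x_v$ and $\overline{x_v}$ label vectors, and $o(x_v)\ge2$. The positive literals $z_1$ and $z_2$ must also label vectors. If $o(z_1)+o(z_2)\ge3$, then $L\ge5nW$. We may therefore assume that each $z_i$ occurs exactly once, positively.

Let $S=\{v:o(x_v)=2\}$. If $|S|<n/\Gamma$, then $\sum_v o(x_v)\ge3n-n/\Gamma$ and the lemma follows. We show that the other case is impossible.

Suppose $|S|\ge n/\Gamma$. Then $S$ is legal and $|S|\ge2$. Fix $u,y$ so that $\Lambda$ is satisfied and $S(u)=S$, and set $x_v=0$ for $v\notin S$. In the resulting program, let $\tau$ be the target. For $v\in S$, let $\xi_v$ be the unique vector labeled $x_v$, and let $\zeta_i$ be the unique vector labeled $z_i$.

Fix $i\in\{1,2\}$. Set $x_v=1$ for all $v\in S$, set $z_i=1$, and set the other $z$ variable to 0. This assignment is accepted, so $\tau$ is the sum of some of the vectors $\zeta_i$ and $\xi_v$, $v\in S$.

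The sum must include $\zeta_i$, since otherwise the program would accept with $z_1=z_2=0$. It must include every $\xi_v$, since otherwise the program would still accept after $x_v$ alone is changed to 0, which falsifies Check. Therefore
$$\tau=\zeta_i+\sum_{v\in S}\xi_v\qquad(i=1,2).$$
It follows that $\zeta_1=\zeta_2$, so the restricted function is symmetric in $z_1$ and $z_2$. But when all $x_v$ are 0, the function equals $z_1$. This is a contradiction. □

**Theorem 12** *Minimization is $\Sigma_2^p$-complete under polynomial-time many-one reductions for contact networks and for span programs over $GF(2)$. For every $\epsilon>0$, it is $\Sigma_2^p$-hard to approximate within $5/4-\epsilon$.*

PROOF. Choose $\Gamma$ so that $(5-1/\Gamma)/(4+2/\Gamma)>5/4-\epsilon$. Convert $G$ to a contact network or span program, and output it with the bound $s=(4+2/\Gamma)nW$.

If $\psi$ is true, (2) gives an equivalent network and span program of size at most $s$. If $\psi$ is false, Lemma 11 gives the required lower bound for span programs, and hence for contact networks. Taking $\epsilon<1/4$ gives hardness of the exact problem. □

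## 6 Lower bounds for certificates and learning

The small formulas $F_I$ and $G_I$ exist even when $\psi$ is false. None of them is then correct everywhere, but a random one is almost surely correct on any given assignment. This yields our analogue of [6, Lemma 24 and Theorem 26].

**Theorem 13** *Let $\mathcal R$ be a narrow class and let $\rho(s)=c\log^2s$, for a sufficiently small constant $c>0$. Alternatively, let $\mathcal R$ be the class of contact networks or of span programs over $GF(2)$, and let $\rho(s)=5/4-\epsilon$ with $0<\epsilon<1/4$. There is a constant $\alpha>0$ such that, for infinitely many $s$, the following hold.*

1. *There is a function $f$ on at most $s$ variables such that $|f|_{\mathcal R}>\rho(s)\,s$, and every certificate that $|f|_{\mathcal R}>s$ has at least $2^{s^\alpha}$ assignments. Formulas for these functions can be constructed in time polynomial in $s$.*
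2. *Consider any deterministic membership and equivalence query algorithm that learns all targets of size at most $s$ in $\mathcal R$ on these variables. If its hypotheses and its output are members of $\mathcal R$ of size at most $\rho(s)\,s$, then it makes at least $2^{s^\alpha}-1$ queries in the worst case.*

PROOF. Let $\psi$ be a fixed false sentence, padded to an arbitrarily large length. Let $f$ and $s$ be the function and the bound output in the proof of Theorem 10 or Theorem 12. Write $f_I$ for $F_I$ or $G_I$, respectively.

We have $|\psi|\le s\le|\psi|^{O(1)}$, and those proofs show that $|f|_{\mathcal R}>\rho(s)\,s$. They also show that $|f_I|_{\mathcal R}\le s$ whenever $|I|\le k$. Every variable of $f$ occurs in the formula $f_I$, so there are at most $s$ variables.

Form $I$ from $k$ independent uniform elements of $[n]$. By Lemma 5(1), $I$ misses a given legal set with probability at most
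$$(1-1/\Gamma)^k\le\exp(-|\psi|\Gamma).$$
Fix an assignment. By Proposition 6, $f_I$ can differ from $f$ on it only if all Check formulas are satisfied and $I$ misses one of the legal sets named by the assignment. For $G$ there is one such set. For $F$ there are $r=t^{c_1}$ of them, and $\Gamma=8t$. In both cases the probability of disagreement is at most $2^{-|\psi|}$.

By the union bound, on any set of fewer than $2^{|\psi|}$ assignments, some $f_I$ with $|I|\le k$ agrees with $f$. Since $|\psi|\ge s^\alpha$ for a constant $\alpha>0$, this proves (1).

For (2) we use the standard adversary [10,11], which answers every query according to $f$. Each permitted hypothesis differs from $f$, so a counterexample is always available. Suppose the algorithm stops after fewer than $2^{s^\alpha}-1$ queries. Collect the assignments that occurred in the queries and answers, and add one on which the output differs from $f$. By (1), some target of size at most $s$ agrees with $f$ on all of them. Every answer was valid for this target, and the output is wrong for it. □
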